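\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\scap}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\ima}{im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}

\title{Reaching the limits of Laplacian regularization\\
in misspecified semi-supervised learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

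\begin{document}
\maketitle

\begin{abstract}
Kernel implementations of Laplacian regularization learn at dimension-free rates when the
first eigenfunctions of the diffusion operator belong to the reproducing kernel Hilbert
space. Cabannes, Pillaud-Vivien, Bach and Rudi, who proved this, suggested asking only that
they belong to the range of $K^{s/2}$, with $K$ the kernel integral operator and $s<1$. We
determine how far this relaxation can go. The answer depends on the exponent $a$ in an
inequality $L\preceq c\Sigma^a$ between covariance operators, which they used only to cut
computational costs. If $s+a\le1$, no finite number of unlabelled points improves on the
supervised minimax rate, although knowing the input distribution gives the parametric rate.
If $s+a>1$, under a spectral gap, the minimax risk with $n$ inputs and $n_\ell$ labels is,
in the worst case over kernels, of exact order
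\[
  n_\ell^{-1}+\min\big\{n_\ell^{-s/(1+s)},\ n^{-s\nu/(s+\nu^2)}\big\},
  \qquad \nu=(s+a-1)/a .
\]
The threshold is also exact for Mat\'ern kernels and densities bounded above and below.
\end{abstract}

Labels are often expensive while inputs are cheap, and semi-supervised learning tries to
trade the former for the latter. One hypothesis that allows such a trade is that the
regression function is a combination of the first eigenfunctions $e_i$ of the diffusion
operator of the input distribution. A learner who knew that distribution would only have a
few coefficients to fit. Cabannes et al.~\cite{CPBR} showed how to handle this operator
through a reproducing kernel Hilbert space (RKHS). They obtained a squared error of order
$n^{-1/2}+n_\ell^{-1/2}$, in any dimension, provided that the $e_i$ belong to the RKHS. This
is a demanding requirement, since the $e_i$ are only as regular as the unknown density
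allows. They propose to weaken it to $e_i\in\ima K^{s/2}$ \cite[Appendices C.2 and
D.4]{CPBR}, but give no rates in that setting. In supervised learning, such a weakening
degrades rates gradually, all the way down to $s=0$. We show that unlabelled data can lose
all their value at a positive $s$, and we compute the exact rate on both sides of that point.

\paragraph{Paper organization.}
Section~\ref{sec:setting} sets up the operators. Section~\ref{sec:filtering} explains what
changes outside the RKHS, and Section~\ref{sec:implementation} gives an estimator suited to
this situation. The theorems are stated in Section~\ref{sec:statistics} and proved in the
appendices.

\paragraph{Contributions.}
({\em i}) We prove a minimax lower bound for all exponents $s,a\in(0,1]$ and all sample
sizes. It shows that unlabelled data are useless in the worst case when $s+a\le1$.
({\em ii}) We match it with an upper bound that holds for every kernel and every dimension,
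without logarithmic loss. In particular, when $s+a>1$, the number of inputs that is necessary
and sufficient for the parametric rate is of order $n_\ell^{1/\nu+\nu/s}$.
({\em iii}) We show that Mat\'ern kernels have the same threshold. Across it, the best rate
reachable with finitely many inputs jumps from $n_\ell^{-2/(d+2)}$ to $n_\ell^{-1}$.

\paragraph{Related work.}
The operator estimates of \cite{CPBR} were developed in \cite{PB,CB}. Pillaud-Vivien and
Bach \cite{PB} obtain an error $n^{-1/4}$ in operator norm on leading eigenspaces that lie in
the RKHS, and mention other source conditions as a possible extension. Kostic et
al.~\cite{Kostic} give dimension-free upper bounds for the resolvent, working with the energy
norm. Minimax rates for eigenpairs have been obtained for densities with at least two
derivatives, in $H^1$ by Garc\'ia Trillos, Li and Venkatraman \cite{GLV}, and in $L^q$ by
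Chaubet and Divol \cite{CD}. Those rates depend on the dimension and do not involve labels.
We assume no smoothness of the density.

Misspecified kernel regression is well understood in the supervised case
\cite{Zhang,LRRC,FS}, and the rate $n_\ell^{-s/(1+s)}$ that appears below is classical.
Singh, Nowak and Zhu \cite{SNZ} found regimes in which unlabelled data do or do not help under
a cluster assumption. G\"opfert et al.~\cite{Gopfert} showed, on a two-point input space,
that knowing the marginal can help when no finite unlabelled sample does. We find exactly
where this happens for kernel Laplacians.

Several of our tools are borrowed. Regressing on estimated Laplacian eigenvectors goes back
to \cite{BN}. Removing bias with products of independent empirical operators is in the spirit
of \cite{Robins,KV}. Our planar example is a relative of the ``rooms and passages'' domains
of spectral theory. Our Mat\'ern example uses the lamination formula of homogenization theory
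\cite{Allaire,JKO}, a theory whose relevance to eigenpair estimation is stressed in
\cite{GLV}.

\section{Laplacian regularization}
\label{sec:setting}

In this section, we recall the framework of \cite{CPBR} and fix our conventions.

Let $\rho$ be a distribution on $\R^d\times[-1,1]$ whose marginal $\rho_\X$ has compact
support. We observe $n$ independent inputs $X_i\sim\rho_\X$, of which the first $n_\ell\ge1$
come with their labels $Y_i$. We want to estimate $g_\rho(x)=\E[Y\mid X=x]$ in
$L^2=L^2(\rho_\X)$.

\subsection{Diffusion operator}

The Dirichlet energy of $f\in C^1(\R^d)$ is $\cE(f)=\E|\nabla f(X)|^2$. We assume that it is
closable in $L^2$. This holds when $\rho_\X$ has a density that is locally bounded away from
zero on an open set of full measure. The domain of the closure is written $H^1$, with
$\norm f_{H^1}^2=\norm f_{L^2}^2+\cE(f)$. The associated self-adjoint operator $\cL$ is
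assumed to have compact resolvent. Its eigenvalues are $0=\lambda_1\le\lambda_2\le\cdots$,
and its orthonormal eigenfunctions $e_i$ satisfy
\begin{equation}
  \label{eq:eigen}
  \scap{e_i}{f}_{L^2}=t_i\scap{e_i}{f}_{H^1}\quad\text{for all }f\in H^1,
  \qquad\text{where}\quad t_i=(1+\lambda_i)^{-1}.
\end{equation}

\subsection{Kernel operators}

Kernels are continuously differentiable in the sense of \cite[Definition 4.35]{SC}, that is,
$k$ and its mixed derivatives $\partial_{1,j}\partial_{2,j}k$ are continuous. The RKHS $\cH$
then consists of $C^1$ functions. Define $D_x:\cH\to\R^{1+d}$ by
$D_x\theta=(\theta(x),\nabla\theta(x))$. We use the normalization
\begin{equation}
  \label{eq:normal}
  \norm{D_x}_\HS^2=k(x,x)+\sum_{j\le d}\partial_{1,j}\partial_{2,j}k(x,x)\le1
  \quad\text{on the support of }\rho_\X .
\end{equation}
With $S:\cH\to L^2$ the embedding, which we omit inside $L^2$ and $H^1$ norms, we set
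\[
  K=SS^\star,\quad \Sigma=S^\star S=\E[k_X\otimes k_X],\quad
  L=\sum_{j\le d}\E[\partial_jk_X\otimes\partial_jk_X],\quad
  C=\Sigma+L=\E[D_X^\star D_X].
\]
Thus $\scap\theta{\Sigma\theta}_\cH=\norm\theta_{L^2}^2$ and
$\scap\theta{C\theta}_\cH=\norm\theta_{H^1}^2$. We write $\Sigma_\mu=\Sigma+\mu I$ and
$C_\mu=C+\mu I$. Negative powers of $K$ are pseudo-inverses.

\section{Spectral filtering outside the RKHS}
\label{sec:filtering}

In this section, we explain where the threshold and the exponents come from.

\subsection{Approximation in the energy norm}

Regression only needs approximation in $L^2$. Equation~\eqref{eq:eigen} involves gradients,
so using it requires approximation in $H^1$. An inequality between $L$ and $\Sigma$ converts
one into the other. For $s,a\in(0,1]$, define
\begin{equation}
  \label{eq:exponents}
  \bar\nu=1-\frac{1-s}{a},\qquad \nu=\max(\bar\nu,0),\qquad
  \kappa=\frac{s\nu}{s+\nu^2}.
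\end{equation}
Note that $\nu\le s$, and that $\nu>0$ exactly when $s+a>1$. The next statement is proved in
Appendix~\ref{app:operators}.

\begin{proposition}
  \label{prop:approx}
  Let $e\in\ima K^{s/2}$ with $\norm{K^{-s/2}e}_{L^2}\le R$. For each $\gamma\in(0,1]$ there
  is $\varphi_\gamma\in\cH$ with
  \[
    \norm{e-\varphi_\gamma}_{L^2}^2\le R^2\gamma^s,\qquad
    \norm{\varphi_\gamma}_\cH^2\le R^2\gamma^{s-1}.
  \]
  If moreover $L\preceq R\Sigma^a$ and $s+a>1$, then for each $\tau\in(0,1]$ there is
  $\theta_\tau\in\cH$ with
  \[
    \norm{e-\theta_\tau}_{H^1}^2\le(1+R)R^2\tau^\nu,\qquad
    \norm{\theta_\tau}_\cH^2\le R^2\tau^{\nu-1}.
  \]
\end{proposition}

\subsection{Two levels of regularization}

The filters of \cite{CPBR} are built on the generalized eigenvectors of $(\Sigma,L+\mu I)$.
We use instead the pair
\begin{equation}
  \label{eq:pair}
  \big(\Sigma C_\mu^{-1}\Sigma,\ \Sigma_\gamma\big),\qquad \mu\le\gamma .
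\end{equation}
It inverts the energy at a fine level $\mu$ and keeps the result at a coarser level $\gamma$.
Proposition~\ref{prop:approx} leads to squared biases $\mu^\nu$ and $\gamma^s$.

The fluctuations are driven by $\nabla e_i(X)$, which may be unbounded. Splitting $e_i$ at
the level $\tau=\mu/\gamma$, we will bound them by $(\mu/\gamma)^\nu/(n\mu)$. These three
quantities all equal $n^{-\kappa}$ for
\begin{equation}
  \label{eq:tuning}
  \gamma=n^{-\nu/(s+\nu^2)},\qquad \mu=n^{-s/(s+\nu^2)}.
\end{equation}

\section{Implementation}
\label{sec:implementation}

In this section, we turn the pair \eqref{eq:pair} into an estimator, assuming $\nu>0$.

Near the threshold, $n\mu$ grows very slowly, and the bias caused by inverting an empirical
version of $C_\mu$ becomes a concern. We therefore use that inverse only as a
preconditioner, and correct it with fresh data.

\medskip
\noindent\textbf{Algorithm 1} (Spectral filtering with independent corrections).
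\begin{enumerate}
\item Set aside $\lfloor n_\ell/2\rfloor$ labelled pairs. Let $J=\lceil2s/\nu\rceil$. From
  the other inputs, form $J+3$ disjoint folds of size $n'=\lfloor n/(2J+6)\rfloor$.
\item Average $D_X^\star D_X$ over each of the first $J+1$ folds to get
  $\hat C_0,\dots,\hat C_J$. Average $k_X\otimes k_X$ over each of the last two to get
  $\hat\Sigma$ and $\hat\Sigma'$.
\item With $Q=(\hat C_0+\mu I)^{-1}$ and $M_j=I-Q(\hat C_j+\mu I)$, set
  \[
    \hat G=\frac1{J!}\sum_{\pi}\sum_{j=1}^JM_{\pi(J)}\cdots M_{\pi(j+1)}Q,
  \]
  where $\pi$ runs over the permutations of $\{1,\dots,J\}$ and an empty product is $I$.
\item Set $\hat B=\frac12(\hat\Sigma\hat G\hat\Sigma'+\hat\Sigma'\hat G\hat\Sigma)$ and
  $\hat W=\frac12(\hat\Sigma+\hat\Sigma')+\gamma I$. Let $\hat V$ be spanned by the
  generalized eigenvectors of $(\hat B,\hat W)$ for the $r$ largest positive eigenvalues, or
  for all of them if there are fewer.
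\item Run least squares over $\hat V$ on the pairs set aside, and clip the result to $[-1,1]$.
\end{enumerate}

Since $QM_j^\star=M_jQ$, taking adjoints reverses the order of the $M_j$ in each product.
Hence $\hat G$ and $\hat B$ are self-adjoint. All computations take place in the span of the
$k_{X_i}$ and $\partial_jk_{X_i}$, and cost $O(n^3d^3)$ operations for fixed $J$.

\section{Statistical analysis}
\label{sec:statistics}

In this section, we settle two questions.
\begin{enumerate}
\item How much misspecification can be allowed before unlabelled data become useless?
\item When they are useful, how many of them are needed?
\end{enumerate}
Fix $s,a\in(0,1]$, an integer $r\ge2$ and a constant $R\ge1$.

\begin{assumption}[Source condition with a gap]
  \label{ass:source}
  For some $q\le r$, we have $g_\rho\in\Span\{e_i\}_{i\le q}$, $\lambda_q\le R$ and
  $\lambda_{q+1}-\lambda_q\ge1/R$.
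\end{assumption}
\begin{assumption}[Relaxed approximation condition]
  \label{ass:approx}
  For $i\le q$, we have $e_i\in\ima K^{s/2}$ and $\norm{K^{-s/2}e_i}_{L^2}\le R$.
\end{assumption}
\begin{assumption}[Eigenvalue decay]
  \label{ass:decay}
  $L\preceq R\,\Sigma^a$.
\end{assumption}

For $s=1$, these are quantitative forms of the three assumptions of \cite{CPBR}, restricted
to the eigenfunctions that enter their bound, with a spectral gap added. The gap makes our
lower bounds stronger, and it is used in our upper bound. Let $\cP_k$ be the set of
distributions that satisfy the conventions of Section~\ref{sec:setting} and
Assumptions~\ref{ass:source}--\ref{ass:decay} for the kernel $k$. For a class $\cP$, define
\[
  \mathfrak R(\cP;n_\ell,n)=\inf_{\hat g}\sup_{\rho\in\cP}\E\norm{\hat g-g_\rho}_{L^2}^2 ,
\]
where the infimum is over all estimators.

\begin{theorem}[Minimax rates]
  \label{thm:main}
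  With $\kappa$ as in \eqref{eq:exponents}, let
  \[
    \Phi(n_\ell,n)=n_\ell^{-1}+\min\big\{n_\ell^{-s/(1+s)},\ n^{-\kappa}\big\}.
  \]
  (i) There is a constant $c_1$, depending only on $(s,a,r,R)$, such that
  $\mathfrak R(\cP_k;n_\ell,n)\le c_1\Phi(n_\ell,n)$ for every dimension $d$, every kernel
  $k$ and all $n\ge n_\ell\ge1$.

  \noindent(ii) There are a kernel $k$ on $\R^2$ and constants $c_0,R_0>0$, depending only on
  $(s,a)$, such that $\mathfrak R(\cP_k;n_\ell,n)\ge c_0\Phi(n_\ell,n)$ for all $R\ge R_0$
  and all $n\ge n_\ell\ge1$.
\end{theorem}

Part (i) is proved in Appendix~\ref{app:upper} and part (ii) in Appendix~\ref{app:lower}.
If $\rho_\X$ were known, least squares on $e_1,\dots,e_r$ would have risk $O(1/n_\ell)$ for
all $s$ and $a$. With finitely many inputs, there are four regimes.
\begin{center}
\begin{tabular}{llc}
  \toprule
  Exponents & Number of inputs & Minimax risk\\
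  \midrule
  $s+a\le1$ & any & $n_\ell^{-s/(1+s)}$\\
  $s+a>1$ & $n\le n_\ell^{s/((1+s)\kappa)}$ & $n_\ell^{-s/(1+s)}$\\
  $s+a>1$ & $n_\ell^{s/((1+s)\kappa)}\le n\le n_\ell^{1/\nu+\nu/s}$ & $n^{-\kappa}$\\
  $s+a>1$ & $n\ge n_\ell^{1/\nu+\nu/s}$ & $n_\ell^{-1}$\\
  \bottomrule
\end{tabular}
\end{center}
At $s=1$ we have $\kappa=1/2$ for every $a$, which agrees with the absence of $a$ from the
final rate of \cite{CPBR}. As soon as $s<1$, the rate depends on $a$. Take $s=3/4$. If
$a=1/2$, unlabelled data start to help at $n=n_\ell^{8/7}$, and give the parametric rate at
$n=n_\ell^{8/3}$. If $a=1/4$, the rate stays at $n_\ell^{-3/7}$ however large $n$ is.

The kernel in part (ii) is built for the purpose. It is smooth off a discrete set of points,
where it is only $C^1$ in each variable, and the densities involved are not uniformly
bounded. The threshold does not rely on these features, as the next result shows. Its proof
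is in Appendix~\ref{app:matern}.

\begin{theorem}[Mat\'ern kernels]
  \label{thm:matern}
  Let $k$ be a Mat\'ern kernel satisfying \eqref{eq:normal}, whose RKHS is $H^m(\R^d)$ with
  $m>d/2+1$. Consider marginals with a density between $1/5$ and $2$ on $[0,1]^d$. For $R$
  large enough, they all satisfy Assumption~\ref{ass:decay} with $a=1-1/m$, and none does
  with a larger $a$. For this $a$, let $\cP_\square$ be the set of $\rho\in\cP_k$ with such a
  marginal. Then
  \[
    \mathfrak R(\cP_\square;n_\ell,n)\asymp
    \begin{cases}
      n_\ell^{-2/(d+2)} & \text{if }s+a\le1,\text{ for all }n\ge n_\ell,\\
      n_\ell^{-1} & \text{if }s+a>1\text{ and }n\ge n_\ell^{1/\kappa},
    \end{cases}
  \]
  with constants independent of $n_\ell$ and $n$.
\end{theorem}

\section{Conclusion}

The approximation condition of \cite{CPBR} can be relaxed, while keeping a benefit from
unlabelled data, exactly as long as it forces the eigenfunctions to be approximable at a
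polynomial rate in the energy norm. Theorem~\ref{thm:main} gives the cost of this relaxation,
and Theorem~\ref{thm:matern} shows that the curse of dimensionality returns at the threshold
itself.

Three questions remain. The exponent $\kappa$ is optimal over kernels, but we do not claim
that it is optimal for a given Mat\'ern kernel. Our tuning uses $s$ and $a$. Finally, we have
not studied low-rank versions of Algorithm~1.

\appendix

\section{Central operators}
\label{app:operators}

In this section, we prove Proposition~\ref{prop:approx}.

Write $\Sigma=\sum_j\sigma_jv_j\otimes v_j$ with $(v_j)$ orthonormal and $\sigma_j\in(0,1]$.
The functions $\sigma_j^{-1/2}Sv_j$ are orthonormal eigenfunctions of $K$. Hence, for
$\theta\in\cH$ and $0\le t<1$,
\begin{equation}
  \label{eq:powers}
  \norm{K^{-t/2}S\theta}_{L^2}^2=\scap\theta{\Sigma^{1-t}\theta}_\cH .
\end{equation}
This also holds for $t=1$ when $\theta\perp\ker\Sigma$.

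\begin{proof}[Proof of Proposition~\ref{prop:approx}]
We have $e=\sum_j\sigma_j^{(s-1)/2}c_jSv_j$ with $\sum_jc_j^2\le R^2$. The first two bounds
hold for $\varphi_\gamma=\sum_{\sigma_j\ge\gamma}\sigma_j^{(s-1)/2}c_jv_j$.

Under the additional hypotheses, $C\preceq(1+R)\Sigma^a$. So for $\gamma'<\gamma$,
\[
  \norm{\varphi_{\gamma'}-\varphi_\gamma}_{H^1}^2
  \le(1+R)\sum_{\sigma_j<\gamma}\sigma_j^{s+a-1}c_j^2\le(1+R)R^2\gamma^{s+a-1}.
\]
Thus $\varphi_{\gamma'}$ converges in $H^1$ as $\gamma'\to0$, and its limit is $e$ because
the form is closed. Take $\theta_\tau=\varphi_{\tau^{1/a}}$, and use $(s+a-1)/a=\nu$ and
$(s-1)/a=\nu-1$.
\end{proof}

\section{Consistency analysis}
\label{app:upper}

In this section, we prove Theorem~\ref{thm:main}(i). The symbols $\lesssim$ and $O(\cdot)$
hide constants that depend only on $(s,a,r,R)$. Norms without subscript are those of $\cH$.

\subsection{Reduction to the estimation of a subspace}

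We rely on two known results.

\begin{fact}[{\cite[Theorem 1]{MVZ}}]
  \label{fact:ls}
  Let $V$ be a fixed finite-dimensional space of functions, and let $|Y|\le1$. Least squares
  over $V$ on $m$ pairs, clipped to $[-1,1]$, satisfies
  $\E\norm{\hat g-g_\rho}_{L^2}^2\le\dist_{L^2}(g_\rho,V)^2+8\dim V/(m+1)$.
\end{fact}

\begin{fact}[{Bernstein's inequality with intrinsic dimension, \cite{Minsker},
\cite[Chapter 7]{Tropp}}]
  \label{fact:bernstein}
  Let $\hat T$ be the average of $m$ i.i.d.\ positive operators on a separable Hilbert space,
  with trace at most $1$ and mean $T$. There are absolute constants $c,c'>0$ such that, for
  $\mu,\delta\in(0,1]$,
  \[
    \mathbb P\big(\norm{(T+\mu I)^{-1/2}(\hat T-T)(T+\mu I)^{-1/2}}_\op>\delta\big)
    \le c'\mu^{-1}\exp(-c\,m\mu\delta^2).
  \]
\end{fact}

The zero estimator has risk at most $1$, so we may assume that $n_\ell$, hence $n$, exceeds
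any given constant. Since $\norm{g_\rho}_{L^2}\le1$, we have
$\dist_{L^2}(g_\rho,V)^2\le\sum_{i\le q}\dist_{L^2}(e_i,V)^2$. By Fact~\ref{fact:ls}, it is
enough to build a small space close to each $e_i$, without using the pairs set aside.

\paragraph{The supervised rate.}
Take $\gamma=n_\ell^{-1/(1+s)}$. Let $\hat\Sigma$ be the empirical covariance of the inputs
not set aside, and let $P$ project on its eigenvectors with eigenvalue at least $\gamma$. The
rank of $P$ is at most $1/\gamma$. By Fact~\ref{fact:bernstein},
$\Sigma\preceq2(\hat\Sigma+\gamma I)$ outside an event of probability $O(1/n_\ell)$. In that
case
\[
  \norm{(I-P)\varphi_\gamma}_{L^2}^2\le4\gamma\norm{\varphi_\gamma}^2\lesssim\gamma^s .
\]
Hence $\E\dist_{L^2}(e_i,\ima P)^2\lesssim\gamma^s$, and the risk is
$O(\gamma^s+1/(\gamma n_\ell))=O(n_\ell^{-s/(1+s)})$.

This settles the case $\nu=0$. When $\nu>0$, we use whichever of this estimator and
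Algorithm~1 has the better bound. It remains to prove the following.

\begin{proposition}[Estimation of the eigenfunctions]
  \label{prop:subspace}
  If $\nu>0$, Algorithm~1 with the tuning \eqref{eq:tuning} satisfies
  $\E\dist_{L^2}(e_i,\hat V)^2\lesssim n^{-\kappa}$ for all $i\le q$.
\end{proposition}

Fix $i\le q$ and write $e=e_i$ and $t=t_i$. Let $\varphi=\varphi_\gamma$ and
$\theta=\theta_\mu$ be given by Proposition~\ref{prop:approx}. Set
$\varepsilon=n^{-\kappa}$. The tuning gives
\begin{equation}
  \label{eq:balance}
  \gamma^s=\mu^\nu=\varepsilon,\qquad n\mu=\gamma^{-\nu},\qquad \mu\le\gamma\le1 .
\end{equation}
We will show that $\varphi$ is an approximate eigenvector of $(\hat B,\hat W)$ with
eigenvalue $t$, and that this pair has at most $q$ eigenvalues noticeably above $t_{q+1}$.

\subsection{Probabilistic inequalities}

Let $\delta=(n\mu)^{-1/4}=\gamma^{\nu/4}$, which we may assume to be at most $1/4$. Call the
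fold of $\hat C_j$ \emph{good} if
$\norm{C_\mu^{-1/2}(\hat C_j-C)C_\mu^{-1/2}}_\op\le\delta$. Call the fold of $\hat\Sigma$
good if $\norm{\Sigma_\mu^{-1/2}(\hat\Sigma-\Sigma)\Sigma_\mu^{-1/2}}_\op\le\delta$, and
likewise for $\hat\Sigma'$. Let $\mathcal G$ be the event that all folds are good. Since
$n\mu\delta^2$ is a positive power of $n$, Fact~\ref{fact:bernstein} gives
$\mathbb P(\mathcal G^c)\lesssim\varepsilon$.

Note that $M_j=Q(\hat C_0-\hat C_j)$. Each of the following bounds therefore holds as soon as
the folds it involves are good:
\begin{equation}
  \label{eq:good}
  \norm{C_\mu^{1/2}QC_\mu^{1/2}}_\op\le\frac1{1-\delta},\quad
  \norm{C_\mu^{1/2}M_jC_\mu^{-1/2}}_\op\le4\delta,\quad
  \norm{C_\mu^{1/2}\hat GC_\mu^{1/2}}_\op\le1+O(\delta).
\end{equation}

\begin{lemma}[Vector concentration]
  \label{lem:variance}
  Let $A$ be a deterministic operator on $\cH$ with $\norm A_\op^2\lesssim1/\mu$ and
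  $\norm{AC^{1/2}}_\HS^2\lesssim1/\gamma$. Then
  \[
    \E\norm{A(\hat C_j-C)\theta}^2+\E\norm{A(\hat\Sigma'-\Sigma)\varphi}^2
    \lesssim\varepsilon .
  \]
\end{lemma}
\begin{proof}
Let $\Lambda(x)=\norm{AD_x^\star}_\HS^2$. By \eqref{eq:normal}, $\Lambda(X)\lesssim1/\mu$.
Also $\E\Lambda(X)=\norm{AC^{1/2}}_\HS^2\lesssim1/\gamma$. By independence within a fold, the
left side is at most
\[
  \frac1{n'}\,\E\big[\Lambda(X)\big(|D_X\theta|^2+\varphi(X)^2\big)\big].
\]
Put $\tau=\mu/\gamma\in[\mu,1]$. Proposition~\ref{prop:approx} and \eqref{eq:balance} give
\[
  |D_X\theta_\tau|^2\lesssim\tau^{\nu-1}\ \text{ almost surely},\qquad
  \norm{\theta-\theta_\tau}_{H^1}^2+\norm{\varphi-\theta_\tau}_{L^2}^2\lesssim\tau^\nu .
\]
Write $\theta$ and $\varphi$ as $\theta_\tau$ plus a remainder. Use the mean of $\Lambda$ on
$\theta_\tau$, and its supremum on the remainders. Up to a constant, we obtain
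\[
  \frac1n\Big(\frac{\tau^{\nu-1}}\gamma+\frac{\tau^\nu}\mu\Big)
  =\frac{2\tau^\nu}{n\mu}=2\varepsilon .\qedhere
\]
\end{proof}

\subsection{Residual decomposition}

\begin{lemma}[Approximate eigenvector]
  \label{lem:residual}
  $\E\big[\mathbf 1_{\mathcal G}\norm{\hat W^{-1/2}(\hat B-t\hat W)\varphi}^2\big]
  \lesssim\varepsilon$.
\end{lemma}
\begin{proof}
We have
\[
  (\hat B-t\hat W)\varphi
  =\tfrac12\hat\Sigma(\hat G\hat\Sigma'\varphi-t\varphi)
  +\tfrac12\hat\Sigma'(\hat G\hat\Sigma\varphi-t\varphi)-t\gamma\varphi .
\]
The last term contributes at most $\gamma\norm\varphi^2\lesssim\varepsilon$. The other two
are symmetric, so we treat the first.

Let $U=(\hat\Sigma+\gamma I)^{-1/2}\hat\Sigma$. Since
$\hat W\succeq\frac12(\hat\Sigma+\gamma I)$, it suffices to bound
$U(\hat G\hat\Sigma'\varphi-t\varphi)$. As $U^\star U\preceq\hat\Sigma$, we have
$\E\norm{U(\theta-\varphi)}^2\le\norm{\theta-\varphi}_{L^2}^2\lesssim\varepsilon$. So we may
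replace $t\varphi$ by $t\theta$. When the fold of $\hat\Sigma$ is good,
$\hat\Sigma\preceq2C_\mu$. Since $\hat\Sigma$ has trace at most $1$, this gives
\begin{equation}
  \label{eq:outer}
  \norm{UC_\mu^{-1/2}}_\op^2\le2,\qquad\norm{UC_\mu^{-1/2}}_\HS^2\le2/\gamma .
\end{equation}

By convexity and exchangeability of the folds, we may replace $\hat G$ by the term
$G=\sum_jM_J\cdots M_{j+1}Q$ of the identity permutation. Since $Q(\hat C_j+\mu I)=I-M_j$, a
telescoping sum gives
\begin{equation}
  \label{eq:telescope}
  U(G\hat\Sigma'\varphi-t\theta)=-t\,UM_J\cdots M_1\theta
  +\sum_{j=1}^JA_j\big[z+(\hat\Sigma'-\Sigma)\varphi-t(\hat C_j-C)\theta\big],
\end{equation}
where $A_j=UM_J\cdots M_{j+1}Q$ and $z=\Sigma\varphi-tC_\mu\theta$.

\emph{Initial error.} We have $\norm{C_\mu^{1/2}\theta}\lesssim1$. By \eqref{eq:good} and
\eqref{eq:outer}, the first term of \eqref{eq:telescope} has squared norm $O(\delta^{2J})$ on
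$\mathcal G$. Moreover $\delta^{2J}=\gamma^{\nu J/2}\le\gamma^s=\varepsilon$.

\emph{Bias.} By \eqref{eq:eigen}, for every $\psi\in\cH$,
\[
  \scap z\psi_\cH=\scap{\varphi-e}\psi_{L^2}+t\scap{e-\theta}\psi_{H^1}
  -t\mu\scap\theta\psi_\cH .
\]
Each term is $O(\sqrt\varepsilon\,\norm{C_\mu^{1/2}\psi})$, so
$\norm{C_\mu^{-1/2}z}^2\lesssim\varepsilon$. On $\mathcal G$ we have
$\norm{A_jC_\mu^{1/2}}_\op\lesssim1$, whence $\norm{A_jz}^2\lesssim\varepsilon$.

\emph{Fluctuations.} The operator $A_j$ depends neither on $\hat C_j$ nor on $\hat\Sigma'$.
Bound $\mathbf 1_{\mathcal G}$ by the indicator that the folds entering $A_j$ are good, and
condition on those folds. By \eqref{eq:good} and \eqref{eq:outer}, $A_j$ then satisfies the
hypotheses of Lemma~\ref{lem:variance}, which bounds the remaining terms.
\end{proof}

\begin{lemma}[No spurious eigenvalues]
  \label{lem:spurious}
  On $\mathcal G$, the self-adjoint finite-rank operator
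  $\hat T=\hat W^{-1/2}\hat B\hat W^{-1/2}$ has at most $q$ eigenvalues larger than
  $t_{q+1}+O(\delta)$.
\end{lemma}
\begin{proof}
Let $\psi\in\cH$ be orthogonal in $L^2$ to $e_1,\dots,e_q$. For every $f\in H^1$, expanding
on the eigenbasis gives $\scap\psi f_{L^2}\le t_{q+1}^{1/2}\norm\psi_{L^2}\norm f_{H^1}$.
Hence $\norm{C_\mu^{-1/2}\Sigma\psi}\le t_{q+1}^{1/2}\norm{\Sigma_\gamma^{1/2}\psi}$.

Since $\Sigma_\mu\preceq C_\mu$ and $\mu\le\gamma$, on $\mathcal G$ we also have
$\norm{C_\mu^{-1/2}(\hat\Sigma-\Sigma)\psi}\le\delta\norm{\Sigma_\gamma^{1/2}\psi}$, the same
bound for $\hat\Sigma'$, and $\hat W\succeq(1-\delta)\Sigma_\gamma$. With \eqref{eq:good},
\[
  \scap\psi{\hat B\psi}_\cH=\scap{\hat\Sigma\psi}{\hat G\hat\Sigma'\psi}_\cH
  \le\big(t_{q+1}+O(\delta)\big)\scap\psi{\hat W\psi}_\cH .
\]
This holds on a subspace of codimension at most $q$. The min-max principle concludes.
\end{proof}

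\subsection{Ending the proof}

\begin{proof}[Proof of Proposition~\ref{prop:subspace}]
We use the residual form of the Davis--Kahan argument. Assumption~\ref{ass:source} gives
$t-t_{q+1}\gtrsim1$. Work on $\mathcal G$, and let $P$ be the spectral projector of $\hat T$
for the eigenvalues above $(t+t_{q+1})/2$. For $n$ large, Lemma~\ref{lem:spurious} shows that
its rank is at most $q\le r$. So $\hat W^{-1/2}\ima P\subset\hat V$. With
$x=\hat W^{1/2}\varphi$, and since $\Sigma\preceq2\hat W$,
\[
  \dist_{L^2}(\varphi,\hat V)\le\sqrt2\,\norm{(I-P)x}
  \le\frac{2\sqrt2}{t-t_{q+1}}\norm{(\hat T-tI)x}
  \lesssim\norm{\hat W^{-1/2}(\hat B-t\hat W)\varphi}.
\]
Apply Lemma~\ref{lem:residual}, and recall that $\norm{e-\varphi}_{L^2}^2\lesssim\varepsilon$.
On $\mathcal G^c$, which has probability $O(\varepsilon)$, use $\dist_{L^2}(e,\hat V)\le1$.
\end{proof}

\section{Lower bound analysis}
\label{app:lower}

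In this section, we prove Theorem~\ref{thm:main}(ii).

\subsection{Outline of the construction}

The inputs live on a planar star with two long arms, the \emph{trunks}, and $N$ pairs of
short arms, the \emph{teeth}. The eigenfunction has size $1$ on the trunks and size $\alpha$
on the teeth. Each tooth is crossed by many thin bottlenecks. They carry a fraction of order
$\xi^2$ of its mass, but a constant fraction of its resistance to diffusion. Changing their
density by a relative amount $\eta$ is therefore hard to detect, and yet it moves the
eigenfunction by about $\alpha\eta$ on the whole tip of the tooth.

The parameters are $N\ge1$, $\alpha\in(0,\alpha_0]$, $\xi\in(0,\xi_0]$ and $\eta\in(0,1/2]$.
The length $b$ of the teeth, then $\alpha_0$ and $\xi_0$, are small absolute constants. We
put
\[
  H_1=\xi^{1/a-1},\qquad H_2=(\xi/\sqrt N)^{1/a-1},
\]
and choose a period $h\le H_2$ such that $b/(4h)$ is an integer. Thus
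$h\le H_2\le H_1\le1$. Implicit constants do not depend on $N,\alpha,\xi,\eta,h$, nor on the
signs $\omega$ introduced below.

\subsection{One-dimensional profiles}

For a weight $w$ on an interval $(0,T)$, with $w$ and $1/w$ integrable, consider the regular
Sturm--Liouville system
\begin{equation}
  \label{eq:sl}
  u'=F/w,\qquad F'=-\lambda wu .
\end{equation}
We fix $\lambda$ once and for all as the first eigenvalue for $w(t)=t^{-1/2}$ on $(0,1)$,
with $u(0)=0$ and $F(1)=0$. By strict interlacing, the first nonzero Neumann eigenvalue
$\lambda_{\rm Neu}$ of this weight is larger. Fix $\lambda'\in(\lambda,\lambda_{\rm Neu})$.

\paragraph{Teeth.}
Fix smooth functions $\beta,\beta_1:\R\to[0,1]$, supported in $(0,1)$, with $\beta_1\ne0$ and
$\beta=1$ on the support of $\beta_1$. Cut $[b/4,b/2]$ into cells $[y_i,y_i+h]$. Let
$B(t)=\sum_i\beta((t-y_i)/(h\xi))$, and define $B_1$ in the same way from $\beta_1$. For
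$|z|\le1/2$ and $t\in(0,b]$, set
\[
  p_z(t)=\sqrt t+\frac{B(t)+zB_1(t)}\xi,\qquad w_z=1/p_z .
\]
Then $p_z\asymp p_0\lesssim1/\xi$, $\int_0^bp_z\le2b$, $\int_0^bw_z\le2\sqrt b$ and
$\int_0^bB_1/\xi\asymp1$. The weights $w_\eta$ and $w_{-\eta}$ differ only on a set of length
$O(\xi)$. There, both are of order $\xi$ and their ratio is $1+O(\eta)$. So
\begin{equation}
  \label{eq:weights}
  \int_0^b|w_\eta-w_{-\eta}|\lesssim\eta\xi^2,\qquad
  \int_0^b(\sqrt{w_\eta}-\sqrt{w_{-\eta}})^2\lesssim\eta^2\xi^2 .
\end{equation}

\begin{lemma}[Profile of a tooth]
  \label{lem:tooth}
  System \eqref{eq:sl} with weight $w_z$ has a solution with $u_z(0)=1$ and $F_z(b)=0$, and
  $|F_z|\lesssim1$. Let
  \[
    \bar u=\frac{u_\eta+u_{-\eta}}2,\qquad v=\frac{u_\eta-u_{-\eta}}{2\eta}.
  \]
  Then $v\gtrsim1$ on $[b/2,b]$. Each $f\in\{\bar u,v\}$ satisfies $|f|\lesssim1$ and
  $|f'|\lesssim p_0$, and there is a smooth $f^\sharp$, supported in $[b/4,b/2]$, with
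  \[
    |f^\sharp|\lesssim h,\qquad|(f^\sharp)'|\lesssim p_0,\qquad|(f-f^\sharp)'|\lesssim1 .
  \]
\end{lemma}
\begin{proof}
The boundary value problem reads $u_z=1+\lambda\Gamma_zu_z$ and
$F_z(t)=\lambda\int_t^bw_zu_z$, where
\[
  \Gamma_zu(t)=\int_0^tp_z(y)\Big(\int_y^bw_zu\Big)dy .
\]
The operator $\Gamma_z$ preserves positivity and has norm at most $4b^{3/2}$ on $C[0,b]$. For
$b$ small, the Neumann series gives a solution with $1\le u_z\le2$, and $|F_z|\lesssim1$.

Next, $v=\lambda(I-\lambda\Gamma_\eta)^{-1}(\Gamma_\eta-\Gamma_{-\eta})u_{-\eta}/(2\eta)$. By
\eqref{eq:weights}, uniformly in $t$,
\[
  \frac{(\Gamma_\eta-\Gamma_{-\eta})u_{-\eta}(t)}{2\eta}
  =\int_0^t\frac{B_1(y)}\xi\Big(\int_y^bw_\eta u_{-\eta}\Big)dy+O(\xi^2).
\]
The integral is nonnegative and bounded. It is $\gtrsim1$ for $t\ge b/2$, because
$w_\eta=t^{-1/2}$ on $[b/2,b]$. The Neumann series then gives $|v|\lesssim1$, and $v\gtrsim1$
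on $[b/2,b]$ if $\xi_0$ is small. It follows that $|F_\eta-F_{-\eta}|\lesssim\eta$. From
$u_z'=p_zF_z$ we deduce $|\bar u'|+|v'|\lesssim p_0$.

On the $i$-th cell, define $f^\sharp$ by $f^\sharp(y_i)=0$ and
\[
  (f^\sharp)'(t)=\frac{B(t)}{\xi p_0(t)}f'(t)-c_i\,\beta\Big(\frac{t-y_i}h\Big),
\]
where $c_i$ makes the integral over the cell vanish. The first term is $O(B/\xi)$, whose
integral over the cell is $O(h)$. So $|c_i|\lesssim1$ and $|f^\sharp|\lesssim h$. The bounds
on derivatives follow from $p_0\gtrsim1$ on the cells and from $1-B/(\xi p_0)=\sqrt t/p_0$.
\end{proof}

\paragraph{Trunks.}
Solve \eqref{eq:sl} with weight $t^{-1/2}$ from the two initial conditions
\begin{equation}
  \label{eq:trunks}
  (u,F)(0)=(\alpha,1)\qquad\text{and}\qquad
  (u,F)(0)=\Big(\alpha,\,-1-\alpha\,\frac{F_\eta(0)+F_{-\eta}(0)}2\Big).
\end{equation}
At $\alpha=0$, these are opposite ground states of the problem defining $\lambda$, and $F$
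has a simple zero at $1$. So for $\alpha_0$ small, $F$ has zeros $T_1$ and $T_2$ in the two
cases, with $T_i\in[1/2,2]$ and $\lambda_{\rm Neu}/T_i^2\ge\lambda'$. These are the lengths
of the trunks.

\subsection{The distributions and their spectrum}

Take $2N+2$ closed angular sectors of $\R^2$ that meet only at the origin. Give them a common
opening $\vartheta$ with $\pi^2/(4\vartheta^2)\ge\lambda'$. An arm of weight $w$ and length
$T$ is the measure with density $w(|x|)/(\vartheta|x|)$ on the part $|x|<T$ of a sector. Its
radial marginal is $w(t)\,dt$.

Let $\omega\in\{-1,1\}^N$. The trunks have weight $t^{-1/2}$. The two teeth of pair $j$ have
length $b$ and weights $w_{\omega_j\eta}/(2N)$ and $w_{-\omega_j\eta}/(2N)$. The total mass
is of order $1$ and does not depend on $\omega$. Dividing by it defines $\rho_{\X,\omega}$.
The density is positive and continuous inside the arms, so the energy is closable.

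Consider a function equal to $f_i(|x|)$ on the $i$-th arm. Suppose that the $f_i$ are smooth
away from $0$, share a value $c$ at $0$, and satisfy $f_i'(t)=O(\sqrt t)$. Such a function
extends to a $C^1$ function supported in the disc of radius $3$. Indeed, extend the $f_i$
smoothly, and multiply
\[
  c+\sum_i\chi_i(x/|x|)\,(f_i(|x|)-c)
\]
by a radial cutoff. Here the $\chi_i$ are smooth, have disjoint supports, and equal $1$ near
their sectors. On the star, the gradient of the extension is radial. All functions below are
extended in this way.

For $f$ on $[0,b]$ with $f(0)=0$, let $[f]$ equal $f(|x|)$ on all teeth and $0$ on the
trunks. Let $[f]_j$ equal $f(|x|)$ and $-f(|x|)$ on the two teeth of pair $j$, and $0$ on the
other arms. Let $\bar e$ equal the solutions \eqref{eq:trunks} on the trunks and
$\alpha\bar u$ on the teeth. Define
\[
  e_\omega=\bar e+\alpha\eta\sum_{j\le N}\omega_j[v]_j .
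\]
On a tooth of weight $w_z/(2N)$, this is $\alpha u_z$. We have $|e_\omega|\lesssim1$ on the
star and $\norm{e_\omega}_{L^2}\asymp1$.

\begin{lemma}[Spectrum]
  \label{lem:spectrum}
  The diffusion operator of $\rho_{\X,\omega}$ has compact resolvent. Its first two
  eigenfunctions are $1$ and $e_\omega$ up to scaling, with $\lambda_2=\lambda$ and
  $\lambda_3-\lambda\gtrsim1$.
\end{lemma}
\begin{proof}
We work with the measure before normalization. Let $f\in C^1(\R^2)$. Integrate
$\nabla e_\omega\cdot\nabla f$ by parts along each ray, using \eqref{eq:sl}. The boundary
terms vanish at the tips. At the origin they add up to $-f(0)$ times the total flux, which is
zero by \eqref{eq:trunks}. So $\int\nabla e_\omega\cdot\nabla f=\lambda\int e_\omega f$, and
$\lambda$ is an eigenvalue.

On any ray of an arm, the Cauchy--Schwarz inequality gives
\begin{equation}
  \label{eq:ray}
  |f(t)-f(0)|^2\le\Big(\int_0^T\frac1w\Big)\int_0^Tw\,|\partial_tf|^2 .
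\end{equation}
Hence $\int_{|x|<\epsilon}f^2=O(\sqrt\epsilon)\norm f_{H^1}^2$. Together with Rellich's
theorem away from the origin, this proves compactness.

Now suppose that $f$ has mean zero on each trunk. In polar coordinates $(t,\phi)$, a trunk is
a product measure, and $|\nabla f|^2\ge|\partial_tf|^2+|\partial_\phi f|^2/4$. By
tensorization, its spectral gap is at least
$\min(\lambda_{\rm Neu}/T_i^2,\pi^2/(4\vartheta^2))\ge\lambda'$. So
$\int_{\rm trunks}f^2\le\cE(f)/\lambda'$. Applying \eqref{eq:ray} on a trunk, we get
$f(0)^2\le c\,\cE(f)$, with $c$ independent of $b$. Applying it on the teeth, we get
\[
  \int_{\rm teeth}f^2\le4\sqrt b\,f(0)^2+8b^{3/2}\cE(f).
\]
Thus $1/\lambda_3\le1/\lambda'+4c\sqrt b+8b^{3/2}$ by the min-max principle. For $b$ small,
this gives $\lambda_3\ge(\lambda+\lambda')/2$.
\end{proof}

\subsection{The kernel}

Fix a nonzero smooth function $\zeta$ supported in $(3b/4,b)$, and put
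\[
  f_1=\bar u^\sharp+H_1\zeta,\qquad f_2=v^\sharp+H_2\zeta .
\]
The multiples of $\zeta$ give these steep functions the amount of $L^2$ mass that
Assumption~\ref{ass:decay} requires. The table below defines $2N+3$ features $\psi$, each
with a scale $\sigma_\psi$. Its last column gives the expansion of $e_\omega$.
\begin{center}
\begin{tabular}{lccc}
  \toprule
  Feature & Scale $\sigma_\psi$ & Bound on the energy & Coefficient in $e_\omega$\\
  \midrule
  $\psi_0=1$ & $1$ & $0$ & $0$\\
  $\psi_1=\bar e-\alpha[f_1]$ & $1$ & $1$ & $1$\\
  $\psi_2=\xi[f_1]$ & $\xi^{2/a}$ & $\xi^2$ & $\alpha/\xi$\\
  $\psi_{3,j}=[v-f_2]_j$ & $1/N$ & $1/N$ & $\alpha\eta\omega_j$\\
  $\psi_{4,j}=\xi[f_2]_j$ & $(\xi^2/N)^{1/a}$ & $\xi^2/N$ & $\alpha\eta\omega_j/\xi$\\
  \bottomrule
\end{tabular}
\end{center}

\begin{lemma}[Verification of the assumptions]
  \label{lem:kernel}
  Let $k(x,x')=c\sum_\psi\psi(x)\psi(x')$, with $c>0$ a small absolute constant. For every
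  $\omega$, condition \eqref{eq:normal} holds, $L\preceq O(1)\Sigma^a$,
  $\norm{K^{-s/2}1}_{L^2}\lesssim1$, and
  \begin{equation}
    \label{eq:cost}
    \norm{K^{-s/2}e_\omega}_{L^2}^2\lesssim
    1+\alpha^2\xi^{-2\bar\nu}+\alpha^2\eta^2N^s+\alpha^2\eta^2(\xi^2/N)^{-\bar\nu}.
  \end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:tooth} and $\xi p_0\lesssim1$, the features and their gradients are bounded
on the star. At each point of the star, at most five of them have a nonzero value or
gradient. This gives \eqref{eq:normal}. Since $\int p_0^2w_z\lesssim\int p_0\lesssim1$, the
energies are bounded as in the table, up to constants. Thus
$\cE(\psi)\lesssim\sigma_\psi^a$. Since $h\le H_2\le H_1$, we also have
$\norm\psi_{L^2}^2\lesssim\sigma_\psi$. By bounded overlap, every $f=\sum c_\psi\psi$
satisfies
\[
  \norm f_{L^2}^2\lesssim\sum\sigma_\psi c_\psi^2,\qquad
  \cE(f)\lesssim\sum\sigma_\psi^ac_\psi^2 .
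\]

We now prove the reverse inequality $\sum\sigma_\psi c_\psi^2\lesssim\norm f_{L^2}^2$. On the
first trunk, $f=c_0+c_1\bar e$, and $\bar e$ is uniformly close to a fixed nonconstant
function. So $c_0^2+c_1^2\lesssim\norm f_{L^2}^2$. For $|x|\in(b/2,b)$, the two teeth of a
pair have the same weight, so the parts of $f$ that are even and odd under their exchange are
orthogonal. On pair $j$, these parts are
\[
  c_0+c_1\alpha(\bar u-H_1\zeta)+c_2\xi H_1\zeta
  \qquad\text{and}\qquad
  c_{3,j}(v-H_2\zeta)+c_{4,j}\xi H_2\zeta .
\]
Summing the even parts over $j$ yields
$c_2^2\xi^2H_1^2\lesssim\norm f_{L^2}^2+c_0^2+c_1^2\lesssim\norm f_{L^2}^2$. On $(b/2,3b/4)$
we have $\zeta=0$ and $v\gtrsim1$. So the odd part yields
$c_{3,j}^2/N\lesssim\int_{{\rm pair}\,j}f^2$, and then
$c_{4,j}^2\xi^2H_2^2/N\lesssim\int_{{\rm pair}\,j}f^2$. Since $\xi^2H_1^2=\xi^{2/a}$ and
$\xi^2H_2^2/N=(\xi^2/N)^{1/a}$, the reverse inequality follows.

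In particular, the features are linearly independent, and the $\sqrt c\,\psi$ form an
orthonormal basis of $\cH$. Let $\Delta$ be the diagonal matrix of the $\sigma_\psi$ in this
basis. We have shown that $\Sigma\asymp\Delta$ and $L\preceq O(1)\Delta^a$ in the L\"owner
order. By the L\"owner--Heinz inequality, $\Sigma^t\asymp\Delta^t$ for all $t\in[0,1]$.
Taking $t=a$ gives the bound on $L$. Taking $t=1-s$ and using \eqref{eq:powers} gives
$\norm{K^{-s/2}f}_{L^2}^2\lesssim\sum\sigma_\psi^{1-s}c_\psi^2$. Apply this to $f=1$ and to
$f=e_\omega$, and recall that $(1-s)/a-1=-\bar\nu$.
\end{proof}

\subsection{Ending the proof}

Given $n\ge n_\ell$, and with $\eta_0\le1/2$ a constant to be fixed, choose
\[
  N=\big\lceil\max(n_\ell^{1/(1+s)},n^{\kappa/s})\big\rceil,\quad
  \alpha^2=\alpha_0^2N^{\nu-s},\quad\eta^2=\eta_0^2N^{-\nu},\quad
  \xi^2=\begin{cases}\xi_0^2N^{1-s/\nu}&\text{if }\nu>0,\\
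  \xi_0^2/n&\text{if }\nu=0.\end{cases}
\]
These values are admissible because $\nu\le s$, and $\alpha^2\eta^2=\alpha_0^2\eta_0^2N^{-s}$.
If $\nu>0$, then $\xi^{-2\nu}\asymp N^{s-\nu}$ and $(\xi^2/N)^{-\nu}\asymp N^s$. If $\nu=0$,
then $\bar\nu\le0$. In both cases the right side of \eqref{eq:cost} is $O(1)$.

To get a single kernel for all sample sizes, translate the stars of the countably many pairs
$(n_\ell,n)$ into disjoint discs of radius $4$, and add their kernels. The sum is locally
finite. Its RKHS is the orthogonal sum of the individual ones. For a distribution on one
star, $\Sigma$ and $L$ vanish on the other summands. So Lemma~\ref{lem:kernel} remains valid.

Let $\rho_\omega$ have marginal $\rho_{\X,\omega}$ and labels in $\{-1,1\}$ with conditional
mean $g_\omega=c\,e_\omega$, where the constant $c$ ensures $|g_\omega|\le1/2$. By
Lemmas~\ref{lem:spectrum} and~\ref{lem:kernel}, $\rho_\omega\in\cP_k$, with $q=2$, for all
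$R\ge R_0$.

\begin{fact}[{Assouad's lemma, \cite[Theorem 2.12]{Tsybakov}}]
  \label{fact:assouad}
  Suppose that the laws of the data under $\omega,\omega'\in\{-1,1\}^N$ are at squared
  Hellinger distance at most $1$ whenever $\omega$ and $\omega'$ differ in one coordinate.
  Then every estimator of $\omega$ makes, for some $\omega$, at least $N/20$ errors in
  expectation.
\end{fact}

Flipping $\omega_j$ only affects pair $j$. By \eqref{eq:weights}, the two marginals are at
squared Hellinger distance $O(\eta^2\xi^2/N)$. The regression functions differ by
$O(\alpha\eta)$ on a set of mass $O(1/N)$. So the two laws of the whole dataset are at
squared Hellinger distance
\[
  O\big(n\eta^2\xi^2/N+n_\ell\alpha^2\eta^2/N\big).
\]
The second term is at most $\eta_0^2n_\ell N^{-1-s}\le\eta_0^2$. If $\nu>0$, the first is at
most $\eta_0^2nN^{-\nu-s/\nu}=\eta_0^2nN^{-s/\kappa}\le\eta_0^2$. If $\nu=0$, it is at most
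$\eta_0^2$ by the choice of $\xi$. We fix $\eta_0$ small enough for Fact~\ref{fact:assouad}
to apply.

On the tips $\{|x|>b/2\}$ of pair $j$, the marginal does not depend on $\omega$, and
$g_\omega$ depends only on $\omega_j$. The two possible restrictions are at squared $L^2$
distance $\gtrsim\alpha^2\eta^2/N$, because $v\gtrsim1$ there. Given $\hat g$, estimate
$\omega_j$ by the closer of the two. Each error costs at least a quarter of this squared
distance. Therefore
\[
  \mathfrak R(\cP_k;n_\ell,n)\gtrsim\alpha^2\eta^2\asymp N^{-s}
  \asymp\min\big\{n_\ell^{-s/(1+s)},n^{-\kappa}\big\}.
\]
Finally, fix one of these marginals, and take the constant regression functions
$\pm c\,n_\ell^{-1/2}$ with $c$ small. Fact~\ref{fact:assouad} with one coordinate gives
$\mathfrak R(\cP_k;n_\ell,n)\gtrsim1/n_\ell$. This proves Theorem~\ref{thm:main}(ii).\qed

\section{Mat\'ern kernels}
\label{app:matern}

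In this section, we prove Theorem~\ref{thm:matern}. Constants may now depend on $k$ and $d$.
Let $\Omega=(0,1)^d$.

\subsection{Operators and upper bounds}

For $t\in[0,1]$, the space $\ima K^{t/2}$ is the interpolation space of order $t$ between
$L^2$ and $S\cH$ \cite[Theorem 4.6]{SS}. For densities between $1/5$ and $2$, it is therefore
the Sobolev space $H^{tm}(\Omega)$, with uniformly equivalent norms. By \eqref{eq:powers},
$\scap\theta{\Sigma^a\theta}_\cH\asymp\norm\theta_{H^{(1-a)m}(\Omega)}^2$. So
$L\preceq O(1)\Sigma^a$ holds exactly when $a\le1-1/m$.

If $s>1/m$ and $n\ge n_\ell^{1/\kappa}$, Theorem~\ref{thm:main}(i) gives the upper bound
$O(1/n_\ell)$. Constant regression functions under the uniform marginal give the matching
lower bound.

Assume from now on that $s\le1/m$. Assumption~\ref{ass:source} bounds $g_\rho$ in
$H^1(\Omega)$. By the Poincar\'e inequality, $g_\rho$ is at squared distance $O(h^2)$ from the
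functions that are constant on the cells of a grid of side $h$. Fact~\ref{fact:ls} with
$h\asymp n_\ell^{-1/(d+2)}$ gives the upper bound $O(n_\ell^{-2/(d+2)})$.

For the lower bound, note that
$\norm{K^{-s/2}e_i}_{L^2}^2\lesssim\norm{e_i}_{H^1}^2=1+\lambda_i$. So we only have to check
Assumption~\ref{ass:source}, with uniform constants.

\subsection{Prescribing the eigenfunction}

Let $\mathbf n$ be the first coordinate vector, $\lambda=\pi^2/2$ and
$u_0(x)=-\cos(\pi x_1)$. Fix a nonzero $\Psi\in C_c^\infty(\Omega)$, and let
$h=n_\ell^{-1/(d+2)}/4$. Place $N\asymp h^{-d}$ disjoint cubes $x^{(j)}+h\Omega$ in the slab
$\{x\in\Omega:1/4<x_1<3/4\}$. For $\omega\in\{-1,1\}^N$ and a small constant $c$, set
\[
  U_\omega=c\,h^2\sum_j\omega_j\Psi\Big(\frac{x-x^{(j)}}h\Big),\qquad
  u_\omega=u_0+\partial_1U_\omega,\qquad
  F_\omega=\tfrac12\nabla u_0-\lambda U_\omega\mathbf n .
\]
Then $-\Div F_\omega=\lambda u_\omega$, and the normal component of $F_\omega$ vanishes on
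$\partial\Omega$. On the slab, $|\nabla u_0|\ge2$, so for $c$ small we can define
\[
  z_\omega=\frac{\nabla u_\omega-F_\omega}
  {\sqrt{(\nabla u_\omega-F_\omega)\cdot\nabla u_\omega}} .
\]
Outside the small cubes this equals $\mathbf n/\sqrt2$, and we extend it to $\Omega$ by that
value. The field $z_\omega$ is smooth and uniformly within $O(c)$ of $\mathbf n/\sqrt2$. In
particular, $0<|z_\omega|\le4/5$.

The matrix $A_\omega=I-z_\omega\otimes z_\omega$ satisfies
$A_\omega\nabla u_\omega=F_\omega$. So $u_\omega$ is a Neumann eigenfunction of
$-\Div(A_\omega\nabla\cdot)$, with eigenvalue $\pi^2/2$. For $c=0$, the third eigenvalue is
at least $\pi^2$. For $c$ small, it is at least $0.9\,\pi^2$ by the min-max principle. Hence
$\pi^2/2$ is the second eigenvalue, and it is simple.

\subsection{Hiding the coefficients}

We realize $A_\omega$ by scalar densities that look uniform. We use the lamination formula,
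together with the locality of $H$-convergence and the convergence of spectra that it implies.

\begin{fact}[{Homogenization of laminates, \cite[Chapter 1]{Allaire}, \cite{JKO}}]
  \label{fact:laminate}
  Partition $\Omega$ into finitely many cubes $Q$ with centres $x_Q$, and let $z_Q$ be
  vectors with $0<|z_Q|<1$. On $Q$, set
  \[
    p_\epsilon(x)=1+|z_Q|\sign\sin\big(z_Q\cdot(x-x_Q)/\epsilon\big),\qquad
    A=I-z_Q\otimes z_Q .
  \]
  As $\epsilon\to0$, the Neumann eigenvalues of
  $-\Div(p_\epsilon\nabla u)=\lambda p_\epsilon u$ converge to those of
  $-\Div(A\nabla u)=\lambda u$. For a simple limiting eigenvalue, the normalized
  eigenfunctions converge in $L^2(\Omega)$, up to sign.
\end{fact}

Partition $\Omega$ into $M$ equal cubes, and take $z_Q=\pm z_\omega(x_Q)$ with independent
uniform signs. The signs do not affect $A$. On each cube, $p_\epsilon-1$ is odd about the
centre and changes sign with $z_Q$. So $p_\epsilon$ is a probability density with values in
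$[1/5,9/5]$, and it gives mass $1/M$ to each cube. After averaging over the signs, the joint
density of $n$ inputs equals $1$ whenever they fall in distinct cubes. Their law is thus
within $n^2/M$ of the uniform law in total variation.

Fix $n\ge n_\ell$. As $M\to\infty$, $A$ converges uniformly to $A_\omega$, so its eigenpairs
converge too. For each $M$, there are finitely many choices of $\omega$ and of the signs.
Choose $M$ large, and then $\epsilon$ small. By Fact~\ref{fact:laminate}, all the resulting
densities have $\lambda_2\le6$ and $\lambda_3\ge8$, and a second eigenfunction $u$ as close to
$u_\omega$ in $L^2$ as we wish.

These eigenfunctions are bounded by a constant depending only on $d$. This follows from the
De Giorgi--Moser bound \cite[Theorem 8.17]{GT}, after reflection across the faces of the
cube. For a small constant $c'$, we can therefore take labels in $\{-1,1\}$ with conditional
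mean $c'u$. For $R$ large, the resulting distributions belong to $\cP_\square$.

Averaged over the signs, the law of the dataset is arbitrarily close in total variation to
that of a reference experiment, with uniform inputs and regression function $c'u_\omega$. We
may assume that estimators take values in $[-1,1]$, so that losses are bounded. The
$L^2(\rho_\X)$ loss is at least a fifth of the Lebesgue loss. Hence
$\mathfrak R(\cP_\square;n_\ell,n)$ is at least a fifth of the minimax risk of the reference
experiment.

In that experiment, the law of the unlabelled points does not depend on $\omega$. Flipping
$\omega_j$ changes $u_\omega$ on one cube, by a squared $L^2$ distance of order
$c^2h^{d+2}$. The laws of the dataset are then at squared Hellinger distance
$O(c^2n_\ell h^{d+2})=O(c^2)$. For $c$ small, Fact~\ref{fact:assouad} gives a risk
$\gtrsim Nh^{d+2}\asymp n_\ell^{-2/(d+2)}$, uniformly in $n$.\qed

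\end{document}
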